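\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Risk}{\mathcal{R}}

\title{The Price of a Data-Driven Reachability Certificate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how short a horizon can be certified when a reachability certificate, in the sense of Rickard, Abate and Margellos, is learned from $N$ trajectories. We consider systems on $\R^n$ that are $L$-contractions in the maximum norm and send every state to the origin within $\tau$ steps. Contraction alone guarantees passage from the unit cube to a goal cube of radius $r$ within $M=\lceil\ln r/\ln L\rceil$ steps. We allow every algorithm and every template, and take the worst case over systems and initial distributions. For fixed $\tau\ge2$ and expected risk $\varepsilon\in(0,1/2)$, as $M\to\infty$ with $N+1=o(2^n/M)$, the shortest certifiable horizon is
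\[
M^{\,2(1-\varepsilon)^{1/(\tau-1)}-1+o(1)}.
\]
A random certificate that ignores the data attains this horizon. For fixed $L$ and $n\ge2$, the same law holds at all sample sizes with $M$ replaced by $\ln(1/r)/(1+n^{-1}\ln N)$, whenever this quantity diverges. Certificates can therefore require exponentially many trajectories in the dimension, even at constant risk, while direct verification of the same property has dimension-free cost. The proofs reduce synthesis to a game about ordered labels, whose value we bound sharply through the distribution of the Hilbert transform.
\end{abstract}

\section{Introduction}

A certificate is a scalar function of the state whose behavior along trajectories proves a property of a dynamical system. When no model is available, one can fit such a function to data and bound the probability that it fails on a new trajectory. We call this probability the \emph{certificate risk}.

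Guarantees that cover every trajectory have been obtained with a number of samples exponential in the state dimension~\cite{Nejati}. Rickard, Abate and Margellos~\cite{RAM} accept a small risk instead. Using the compression theory of~\cite{CG}, they bound this risk for finite-horizon reachability, safety and reach-while-avoid (RWA) certificates. Their bound depends on the size of a compression set, with no explicit dependence on the dimension. They compare it with checking the property directly on the samples~\cite{Badings}, and read the difference as the price of producing a certificate. On their safety benchmark this price is small.

We ask how large the price must be when the algorithm and the template are chosen optimally. For reachability we show that it can be exponential in the dimension, even for contracting systems that settle in two steps. Direct verification only has to observe that trajectories arrive. A certificate has to put the states of an unseen trajectory in the right order, and a certificate of horizon $T$ has in effect only $T$ levels with which to do so.

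We work with maximum-norm contractions that settle in $\tau$ steps, in the worst case over initial distributions. The contributions are the following.
\begin{enumerate}
\item We prove a non-asymptotic lower bound on the certificate risk of every algorithm with every template (Theorem~\ref{thm:lower}). It also covers RWA certificates.
\item We give a matching synthesis procedure. For fixed $\tau$ and expected risk below $1/2$, this yields the exact exponent of the shortest certifiable horizon (Theorem~\ref{thm:main}). When the contraction rate is fixed, the result covers all sample sizes, from a single trajectory to exponentially many.
\item Both bounds rest on an ordering game with $K$ keys, $K^\alpha$ labels and chains of length $\tau$. We show that its value tends to $((1+\alpha)/2)^{\tau-1}$ for $1/3<\alpha<1$ (Proposition~\ref{prop:game}).
\end{enumerate}
Section~\ref{sec:related} relates these results to earlier lower bounds and credits the tools we use.

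\emph{Notation.} We write $\|\cdot\|$ for the maximum norm, $B=[-1,1]^n$, $[K]=\{1,\dots,K\}$ and $t_+=\max\{t,0\}$. The $k$-fold composition of $f$ is $f^k$. We write $V\models\psi$ if $V$ satisfies the condition $\psi$.

\section{Certificates}

\subsection{Discrete-Time Dynamical Systems}

Fix $r\in(0,1)$. The domain, goal set and initial set are
\[
X=2B,\qquad X_G=rB,\qquad X_I=B\setminus X_G.
\]
A trajectory $\xi=\{x(k)\}_{k\ge0}$ starts in $X_I$ and follows $x(k+1)=f(x(k))$. Fix $L\in(0,1]$ and an integer $\tau\ge2$.

\begin{assumption}[Dynamics]\label{ass:f}
The map $f\colon\R^n\to\R^n$ is $L$-Lipschitz in the maximum norm, and $f^\tau\equiv0$.
\end{assumption}

Then $f(0)=f^{\tau+1}(0)=0$, so $\|f(x)\|\le L\|x\|$. Every trajectory stays in $B$ and reaches $X_G$ within $\tau$ steps. For $L<1$, contraction alone gives the horizon
\[
M=\lceil\ln r/\ln L\rceil,
\]
which may be far larger than $\tau$.

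\subsection{Reachability Certificates}

We use the conditions of~\cite[Section~2.2]{RAM}. Horizons $T$ are integers with $T\ge\tau$, so the property being certified is always true.

\begin{definition}[Reachability Certificate]\label{def:cert}
A \emph{candidate} is a continuous function $V\colon\R^n\to\R$, together with a number $\delta>-\inf_{X_I}V$, such that
\begin{equation}\label{eq:static}
V\le0\text{ on }X_I,\quad V\ge-\delta\text{ on }\partial X_G,\quad
V>-\delta\text{ on }X\setminus X_G,\quad V>0\text{ outside }X.
\end{equation}
Put $\Delta=\sup_{X_I}V+\delta>0$. We write $V\models\psi_T(\xi)$ if
\begin{equation}\label{eq:decrease}
V(x(k+1))-V(x(k))<-\Delta/T,\qquad k=0,\dots,k_G-1,
\end{equation}
where $k_G$ is the first $k\le T$ with $V(x(k))\le-\delta$, and $k_G=T$ if there is none.
\end{definition}

A trajectory with $V\models\psi_T(\xi)$ reaches $X_G$ within $T$ steps~\cite{RAM}.

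\section{Limits of Data-Driven Certificates}

\subsection{Problem Statement}

An \emph{instance} is a map $f$ satisfying Assumption~\ref{ass:f}, together with a non-atomic distribution $\PP$ of the initial state on $X_I$. An \emph{algorithm} knows $n,L,r,\tau,T$, receives $N$ independent trajectories, and returns a candidate $V_N$. It may be randomized. Apart from measurability, we place no restriction on it or on the form of $V_N$. The minimax certificate risk is
\[
\Risk(N,T)=\inf_{\text{algorithms}}\ \sup_{(f,\PP)}\ \EE\big[\PP\{\xi\colon V_N\not\models\psi_T(\xi)\}\big].
\]

\begin{problem}[Shortest Certifiable Horizon]
Determine $T^\star=\min\{T\ge\tau\colon\Risk(N,T)\le\varepsilon\}$.
\end{problem}

An algorithm with risk at most $\varepsilon$ at confidence $1-\beta$ has expected risk at most $\varepsilon+\beta$. Lower bounds on $\Risk$ therefore also limit probably approximately correct guarantees.

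\subsection{An Ordering Game}

\begin{definition}[Ordering Game]
One player picks a labeling $\ell\colon[K]\to[T]$. The other, without seeing it, picks a nonempty set $S\subseteq[K]$ with $|S|\le\tau$. The first player wins if $\ell$ is strictly increasing on $S$. We write $v(K,T)$ for the first player's winning probability under optimal mixed strategies.
\end{definition}

The value exists by the minimax theorem. It is nonincreasing in $K$, nondecreasing in $T$, and equal to $1$ when $T\ge K$.

\begin{proposition}[Value of the Game]\label{prop:game}
\leavevmode
\begin{enumerate}
\item[(a)] For all $K\ge2$ and $1\le T\le K$,
\[
v(K,T)\le\Big(\frac12+\frac{\ln T}{2\ln K}\Big)^{\tau-1}+\frac{\tau-1}{\ln K}.
\]
\item[(b)] Fix $\tau$ and $\alpha\in(1/3,1)$; if $\tau=2$, any $\alpha\in(0,1)$ is allowed. Then
\[
\lim_{K\to\infty}v(K,\lceil K^\alpha\rceil)=\Big(\frac{1+\alpha}2\Big)^{\tau-1}.
\]
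\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:game}.

\subsection{Lower Bound}

We embed exponentially many independent copies of the game in one system.

\begin{theorem}[Risk Lower Bound]\label{thm:lower}
Let $(Q,\Lambda)=(2^n,1)$, or let $(Q,\Lambda)=(m^{n-1},2m)$ with $n\ge2$ and $m$ a positive integer. Let $K\le Q$ be a positive integer with $(L/\Lambda)^{K-1}>r$, and put $J=\lfloor Q/K\rfloor$. For every $N$, every $T\ge\tau$ and every algorithm, there is an instance on which the expected certificate risk is at least
\begin{equation}\label{eq:lower}
\Big(1-\frac NJ\Big)\big(1-v(K,T)\big).
\end{equation}
\end{theorem}

\begin{proof}
\emph{Directions.} We need $Q$ unit vectors $u$ and $\Lambda$-Lipschitz functions $\varphi_u\ge0$ such that $\varphi_u(\rho u)=\rho$ for $\rho\ge0$, and such that the open sets $\{\varphi_u>0\}$ are pairwise disjoint. In the first case take
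\[
u\in\{-1,1\}^n,\qquad\varphi_u(x)=\big(\min_j u_jx_j\big)_+.
\]
The positivity sets are the open orthants. In the second case take $u_1=1$ and $u_j\in\{(2i-1)/m-1\colon i\in[m]\}$ for $j\ge2$, with
\[
\varphi_u(x)=\big(x_1-m\max_{j\ge2}|x_j-u_jx_1|\big)_+.
\]
Since $|u_j|\le1-1/m$ for $j\ge2$, this function is $2m$-Lipschitz. It is positive only if $x_1>0$ and $|x_j/x_1-u_j|<1/m$ for all $j\ge2$, which gives disjointness.

\emph{Dynamics.} Name $JK$ of the directions $u(i,a)$, with $i\in[J]$ and $a\in[K]$. Put $\lambda=L/\Lambda$ and $\rho_a=\lambda^{K-a}$, so that $r<\rho_1\le\rho_a\le1$. Draw $S_1,\dots,S_J$ independently from an optimal strategy of the second player. For $a\in S_i$ other than $\min S_i$, let $a^-$ be the next smaller element of $S_i$. Define
\begin{equation}\label{eq:hard}
f(x)=\sum_{i=1}^J\ \sum_{a\in S_i\setminus\{\min S_i\}}\lambda^{a-a^-}\,\varphi_{u(i,a)}(x)\,u(i,a^-).
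\end{equation}
At most one term is nonzero at any point, and every coefficient $\lambda^{a-a^-}$ is at most $\lambda$.

To check the Lipschitz bound, take $x,x'\in\R^n$. If at most one term of~\eqref{eq:hard} is active on the pair $\{x,x'\}$, then $\|f(x)-f(x')\|\le\lambda\Lambda\|x-x'\|$. Otherwise $\varphi_u(x)>0$ and $\varphi_{u'}(x')>0$ for some $u\ne u'$. The segment from $x$ to $x'$ is connected, so it contains a point $z$ with $\varphi_u(z)=\varphi_{u'}(z)=0$. Hence
\[
\|f(x)-f(x')\|\le\lambda\varphi_u(x)+\lambda\varphi_{u'}(x')
\le\lambda\Lambda\big(\|x-z\|+\|z-x'\|\big)=L\|x-x'\|.
\]
Each application of $f$ either gives $0$ or moves one place down a set $S_i$. As $|S_i|\le\tau$, we get $f^\tau\equiv0$, and Assumption~\ref{ass:f} holds.

\emph{Initial distribution.} Draw $i$ uniformly from $[J]$ and $\theta$ uniformly from $(r/\rho_1,1]$. The points
\[
z_a=\theta\rho_a\,u(i,a),\qquad a\in[K],
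\]
all lie in $X_I$. Start at $x(0)=z_{\max S_i}$, which defines a non-atomic $\PP$. The trajectory visits the points $z_a$, $a\in S_i$, in decreasing order of $a$, and then stays at $0$. In particular it depends only on $(i,\theta,S_i)$.

\emph{From a certificate to a labeling.} Let $(i,\theta)$ generate a test trajectory, and let $(V_N,\delta)$ be the returned candidate. Set
\[
\ell(a)=\big\lceil T\,(V_N(z_a)+\delta)/\Delta\big\rceil.
\]
On $X_I$ we have $0<V_N+\delta\le\Delta$, so $\ell$ takes values in $[T]$. Since $T\ge\tau$, we also have $k_G\ge|S_i|$. If~\eqref{eq:decrease} holds, the quantity inside the ceiling drops by more than $1$ at each step, so $\ell$ is strictly increasing on $S_i$.

With probability at least $1-N/J$, no training trajectory has index $i$. Condition on such an $i$, on $\theta$, on the training data and on the randomness of the algorithm. This fixes $\ell$, while $S_i$ still follows the second player's optimal strategy. Thus~\eqref{eq:decrease} holds with conditional probability at most $v(K,T)$. The bound~\eqref{eq:lower} follows on average over $S_1,\dots,S_J$, and hence for some choice of these sets.
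\end{proof}

The proof has several further consequences.
\begin{enumerate}
\item \emph{RWA.} The RWA conditions of~\cite{RAM} include~\eqref{eq:static} and~\eqref{eq:decrease}. The theorem therefore applies to them, with any unsafe set contained in $X\setminus B$.
\item \emph{Simulator access.} The bound persists if the algorithm chooses its $N$ initial states adaptively. The trajectory from any point depends on at most one set $S_i$, and the point alone determines the index $i$.
\item \emph{Euclidean contractions.} Replacing $\Lambda$ by $\sqrt n\,\Lambda$ makes~\eqref{eq:hard} $L$-Lipschitz in the Euclidean norm as well.
\item \emph{The case $L=1$.} Split the sign vectors into groups of $\tau$, take $\lambda=1$, and let $f$ traverse each group in a uniformly random order. A function decreases strictly along at most one of the $\tau!$ orders. So for \emph{every} $T\ge\tau$, provided $2^n\ge\tau$,
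\[
\Risk(N,T)\ge\Big(1-\frac{N}{\lfloor2^n/\tau\rfloor}\Big)\Big(1-\frac1{\tau!}\Big).
\]
\end{enumerate}

\section{Certificate Synthesis}

\subsection{From Labelings to Certificates}

To match the lower bound, we give states heights in $[K]$ that decrease along trajectories. We then reduce the $K$ heights to $T$ labels by playing the game.

Let $0<r_0<r$ and fix $\theta_0\in(r_0/r,1)$. Partition $A=B\setminus r_0B$ into cells in one of the two ways given below.

\begin{algo}[Synthesis by Random Labeling]\label{alg}
The parameter $\omega\in(0,\theta_0r-r_0)$ is a smoothing width.
\begin{enumerate}
\item Draw $\theta$ uniformly from $[\theta_0,1]$, and multiply all training trajectories by $\theta$.
\item Assign each cell $c$ a height $h(c)\in[K]$.
\item Independently draw $\ell\colon[K]\to[T]$ from an optimal strategy of the first player.
\item Let $g$ equal $0$ on $r_0B$, equal $\ell(h(c))$ on each cell $c$, and equal $T$ outside $B$. Let $W(y)$ be the average of $g$ over $y+\omega B$.
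\item Return $V(x)=W(\theta x)-T+T(\|x\|-1)_+$ and $\delta=T-\tfrac12$.
\end{enumerate}
\end{algo}

The random scale $\theta$ serves only to keep trajectories away from cell boundaries.

\emph{Radial heights} use no data. Given $K$ with $L^K<r$, take $r_0=L^K$. The cells are the shells $\{L^{K-a+1}<\|y\|\le L^{K-a}\}$ for $a\in[K]$, and shell $a$ has height $a$.

\emph{Learned heights} use a transition graph. Let $s$ be the least integer with $2^{-s}<r$, take $r_0=2^{-s}$, and let $m>8\tau$ be odd. For $i=0,\dots,s-1$, cut $2^{-i}B$ into $m^n$ equal cubes and intersect them with $\{2^{-i-1}<\|y\|\le2^{-i}\}$. Shared boundaries are assigned to one adjacent cell. Draw an edge $c\to c'$ whenever a scaled training trajectory steps from $c$ to $c'$. The height of $c$ is the largest number of vertices in a directed walk starting at $c$.

\begin{proposition}[Risk of Algorithm~\ref{alg}]\label{prop:upper}
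Let $T\ge\tau$.
\begin{enumerate}
\item[(a)] If $L^K<r$, radial heights give $\Risk(0,T)\le1-v(K,T)$.
\item[(b)] Learned heights never exceed $K=\tau\lceil s/\log_2(m/(8\tau))\rceil$. For $N\ge1$ they give
\[
\Risk(N,T)\le1-v(K,T)+\tau s^2m^{2n}/N.
\]
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:upper}. With $m>8\tau2^s$, part (b) has $K=\tau$. The true horizon $\tau$ can therefore be certified from $(\tau/r)^{O(n)}/\varepsilon$ trajectories, and the obstruction in Theorem~\ref{thm:lower} is a statistical one.

Conversely, much smaller samples are worth almost nothing. Theorem~\ref{thm:lower} and Proposition~\ref{prop:upper}(a), both with $K=M$, give the following.

\begin{corollary}[Value of the Data]
Suppose that $L<1$, that $r$ is not an integer power of $L$, and that $2^n\ge M$. For every $T\ge\tau$ and every $N$,
\[
\Risk(0,T)=1-v(M,T),\qquad 0\le\Risk(0,T)-\Risk(N,T)\le\frac N{\lfloor2^n/M\rfloor}.
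\]
\end{corollary}

\subsection{The Shortest Certifiable Horizon}

\begin{theorem}[Exact Exponent]\label{thm:main}
Fix $\tau\ge2$ and $\varepsilon\in(0,1/2)$, and let
\[
\alpha^\star=2(1-\varepsilon)^{1/(\tau-1)}-1.
\]
\begin{enumerate}
\item[(a)] Along any sequence of parameters $(n,L,r,N)$ with $L<1$, $M\to\infty$ and $(N+1)M/2^n\to0$,
\[
T^\star=M^{\alpha^\star+o(1)}.
\]
The upper bound is attained without data.
\item[(b)] Fix also $L<1$. Along any sequence $(n,r,N)$ with $n\ge2$, $N\ge1$ and
\[
H=\frac{\ln(1/r)}{1+n^{-1}\ln N}\to\infty,
\]
we have $T^\star=H^{\alpha^\star+o(1)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The exponent satisfies $((1+\alpha^\star)/2)^{\tau-1}=1-\varepsilon$. It lies in $(0,1)$, and it exceeds $\sqrt2-1>1/3$ when $\tau\ge3$. We use two consequences of Proposition~\ref{prop:game}.

First, suppose that Theorem~\ref{thm:lower} applies with $K\to\infty$ and $N/J\to0$, and fix $\alpha\in(0,\alpha^\star)$. By Proposition~\ref{prop:game}(a), eventually $\Risk(N,T)>\varepsilon$ for all $\tau\le T\le K^\alpha$. Hence $T^\star\ge K^{\alpha^\star-o(1)}$.

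Second, suppose that $\Risk(N,T)\le1-v(K,T)+o(1)$ uniformly in $T$, with $K\to\infty$, and fix $\alpha\in(\alpha^\star,1)$. By Proposition~\ref{prop:game}(b), eventually $\Risk(N,\lceil K^\alpha\rceil)<\varepsilon$. Hence $T^\star\le K^{\alpha^\star+o(1)}$.

\emph{Part (a).} For the lower bound take $(Q,\Lambda)=(2^n,1)$ and $K=M$. For the upper bound take radial heights with $K=M+1$.

\emph{Part (b), lower bound.} Take $(Q,\Lambda)=(m^{n-1},2m)$ with $m=\lceil(NH^2)^{1/(n-1)}\rceil$. There is a constant $C=C(L)$ such that, for large $H$,
\[
\ln(\Lambda/L)\le\ln(4/L)+\frac{\ln N+2\ln H}{n-1}\le C\,(1+n^{-1}\ln N)\ln H.
\]
So $K=\lceil H/(C\ln H)\rceil=H^{1-o(1)}$ satisfies $(L/\Lambda)^{K-1}>r$. Since $Q\ge NH^2$, we also have $N/J\to0$.

\emph{Part (b), upper bound.} As $v$ is nonincreasing in $K$, it suffices to obtain the risk bound with some $K\le H^{1+o(1)}$. Note that $s\to\infty$ and $s=O(\ln(1/r))$. Put $t=N^{1/(12n)}$.

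If $t^2<(9\tau)^2s$, then $n^{-1}\ln N=O(\ln\ln(1/r))$, so $H=(\ln(1/r))^{1-o(1)}$. Radial heights then work, with $K=M+1=O(\ln(1/r))$.

Otherwise use learned heights, with $m$ the largest odd integer not exceeding $t^2$. Since $t\ge9\tau$, we have $m\ge t^2-2\ge8\tau t$ and $n^{-1}\ln N\ge1$. Hence
\[
K\le\tau\lceil12ns/\log_2N\rceil=O(H).
\]
Both $s$ and $m^n$ are at most $N^{1/6}$. The last term in Proposition~\ref{prop:upper}(b) is therefore at most $\tau N^{-1/3}$, which tends to $0$ because $N\ge s$.
\end{proof}

By part (b), for fixed $L$ the horizon improves only like a power of $\ln N$. Keeping it bounded as $r\to0$ requires $N=(1/r)^{\Omega(n)}$, and $(1/r)^{O(n)}$ trajectories suffice by Proposition~\ref{prop:upper}(b).

\section{Comparison with Related Work}\label{sec:related}

\subsection{Certificate Synthesis as in~\cite{RAM}}

The proof of the main guarantee of~\cite{RAM} bounds the certificate risk, with confidence $1-\beta$, by a function $\varepsilon(C_N,\beta,N)$ of the compression size $C_N$. For any algorithm to which that guarantee applies, Theorem~\ref{thm:lower} gives an instance with
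\[
\EE\,\varepsilon(C_N,\beta,N)\ge(1-N/J)\big(1-v(K,T)\big)-\beta.
\]
This is consistent with~\cite{RAM}, which claims only that exponential growth need not occur. It shows that no choice of template, loss or discarding rule can turn that claim into a worst-case guarantee for reachability. Bounds based on the complexity of a function class, in the style of~\cite{Boffi}, face the same limit.

Reachability differs from safety in this respect. The function $(\gamma-\operatorname{dist}(x,X_U))_+$ meets the safety conditions of~\cite{RAM} whenever the initial set and the trajectory keep distance at least $\gamma>0$ from the unsafe set $X_U$. No states have to be ordered. Our lower bound concerns functions of the state that decrease at every step. It does not cover time-dependent certificates or recurrence conditions such as those of~\cite{Siegelmann}.

\subsection{Other Lower Bounds}

Liu et al.~\cite{Liu} prove exponential lower bounds for estimating a reachable set in Hausdorff distance from sampled endpoints. Akshay et al.~\cite{Akshay} rule out learning correct almost-sure reachability certificates for Markov decision processes from a sample size independent of the transition probabilities. Both arguments exploit events of very small probability, which a guarantee with positive risk may ignore. Here the certificate fails on a constant fraction of trajectories.

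Exponentially many hidden directions are also used in~\cite{KM}, for control with a fixed library of Lyapunov functions. Conditioning on an unsampled part of an instance is a classical device~\cite{EHKV}, and so is building a Lyapunov function from a graph of cells~\cite{KMV}. To our knowledge, the trade-off between horizon, risk and sample size has not been determined before.

\subsection{Orderings with Few Levels}

Charikar, Makarychev and Makarychev~\cite{CMM} construct acyclic graphs in which every cut is nearly balanced. Guruswami et al.~\cite{GHMRC} build instances on which a fixed number of levels does essentially no better than a random order. The case $T=\tau$ of our game is the problem behind the hashing lower bound of~\cite{AFK}. Our hard distribution uses the Hilbert kernel, as in~\cite{SY}.

For $\tau=2$, the leading term of Proposition~\ref{prop:game}(a) can also be assembled from the operator estimates in~\cite{SY}. Those estimates control an average over keys. Longer chains require a bound at almost every key, which we obtain from an identity of Stein and Weiss~\cite{SW}.

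\section{Numerical Illustration}

Let $\tau=2$, $M\ge2$ and $N<J=\lfloor2^n/M\rfloor$. Suppose an algorithm has risk at most $\varepsilon$ with confidence $1-\beta$ on every instance. Theorem~\ref{thm:lower} and Proposition~\ref{prop:game}(a) then give
\[
T\ge e^{-2}M^{1-2\varepsilon'},\qquad\varepsilon'=\frac{\varepsilon+\beta}{1-N/J}.
\]
Take $n=60$, $L=0.9999$, $r=0.01$, $\varepsilon=0.01$ and $\beta=10^{-5}$, so that $M=46050$. Even with $N=10^{10}$ trajectories, the certified horizon must exceed $5000$. Yet every trajectory arrives in two steps, and the direct bound in~\cite[Section~5.1]{RAM} verifies this at the same $\varepsilon$ and $\beta$ from $2000$ trajectories.

\section{Conclusions}

For maximum-norm contractions that settle in a fixed number of steps, we have found the exact exponent of the shortest certifiable horizon at expected risk below $1/2$. In the worst case, data does not improve on a random data-free certificate until the sample size is of order $2^n/M$.

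The hard initial distributions are supported on line segments, so assumptions on the distribution may allow better results. The upper bounds use general continuous functions rather than a prescribed network. For $\tau\ge3$, we have not determined the limiting value of the game when $\alpha<1/3$. That range matters only at risks above $1/2$.

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:game} -- Value of the Game}\label{app:game}

For a finite set $E\subset\mathbb Z$, let $\bar E=\bigcup_{b\in E}[b-\frac12,b+\frac12]$ and
\[
\Phi_E(z)=\int_{\bar E}\frac{dy}{y-z},\qquad z\notin\bar E.
\]
The following lemma is a discrete consequence of the Stein--Weiss identity~\cite{SW}. We include the classical argument, which goes back to Boole.

\begin{lemma}\label{lem:boole}
For $u>0$, at most $2|E|/(e^u-1)$ integers $a\notin E$ satisfy $\Phi_E(a)>u$.
\end{lemma}

\begin{proof}
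We may assume $E\ne\varnothing$. Write $\bar E$ as a disjoint union of intervals $[c_i,d_i]$, $i\in[k]$, ordered from left to right. Off $\bar E$ we have $\Phi_E'>0$ and
\[
e^{\Phi_E(z)}=\prod_{i=1}^k\frac{z-d_i}{z-c_i}.
\]
This product increases from $1$ to $\infty$ on $(-\infty,c_1)$. It increases from $0$ to $\infty$ on each bounded gap, and from $0$ to $1$ on $(d_k,\infty)$. Thus $\{\Phi_E>u\}=\bigcup_i(z_i,c_i)$, where $z_1,\dots,z_k$ are the roots of the degree-$k$ polynomial $e^u\prod_i(z-c_i)-\prod_i(z-d_i)$. Their sum is $(e^u\sum_ic_i-\sum_id_i)/(e^u-1)$, so the set has length
\[
\sum_i(c_i-z_i)=\frac{\sum_i(d_i-c_i)}{e^u-1}=\frac{|E|}{e^u-1}.
\]
If it contains an integer $a\notin E$, then by monotonicity it contains $[a,a+\frac12)$.
\end{proof}

\paragraph{Part (a).}
Let $w(j)=\ln\frac{2j+1}{2j-1}$, so that $w(1)+\dots+w(j)=\ln(2j+1)$. The second player draws $a$ uniformly from $[K]$. Given $a$, the player draws $b_1,\dots,b_{\tau-1}$ independently. Each draw gives $b\in[K]\setminus\{a\}$ with probability $w(|b-a|)/(2\ln K)$, and gives $a$ otherwise. This is well defined, because
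\[
\sum_{b\ne a}w(|b-a|)=\ln\big((2a-1)(2K-2a+1)\big)\le2\ln K.
\]
The chosen set is $S=\{a,b_1,\dots,b_{\tau-1}\}$.

Fix any labeling $\ell$, and let $E_t=\{b\colon\ell(b)>t\}$. Call $b$ \emph{bad} if $b>a$ and $b\notin E_{\ell(a)}$, or if $b<a$ and $b\in E_{\ell(a)}$. A single bad draw makes the first player lose. Each $b\in E_{\ell(a)}$ contributes $\operatorname{sign}(b-a)\,w(|b-a|)$ to $\Phi_{E_{\ell(a)}}(a)$. The bad keys therefore have total weight
\[
\ln(2K-2a+1)-\Phi_{E_{\ell(a)}}(a).
\]
Put $p_0=\frac12+\frac{\ln T}{2\ln K}$. Given $a$, a draw is not bad with probability
\[
p(a)=p_0+\frac{Y_1+Y_2}{2\ln K},\qquad
Y_1=\ln\frac{2K}{2K-2a+1},\quad Y_2=\Phi_{E_{\ell(a)}}(a)-\ln(2T).
\]

We have $Y_1\ge0$. Concavity gives $\ln(2j-1)\ge\int_{j-1}^j\ln(2y)\,dy$, and so
\[
\EE Y_1\le\ln(2K)-\frac1K\int_0^K\ln(2y)\,dy=1.
\]
For $Y_2$, apply Lemma~\ref{lem:boole} to each $E_t$. Since $E_T$ is empty, for $u\ge0$ we get
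\[
\Pr\{Y_2>u\}\le\frac1K\sum_{t=1}^{T-1}\frac{2|E_t|}{2Te^u-1}\le\frac{2T-2}{2Te^u-1}\le e^{-u}.
\]
Hence $\EE(Y_2)_+\le1$. The map $p\mapsto p^{\tau-1}$ is increasing and $(\tau-1)$-Lipschitz on $[0,1]$. So $\ell$ wins with probability at most
\[
\EE\,p(a)^{\tau-1}\le p_0^{\tau-1}+(\tau-1)\,\EE\big(p(a)-p_0\big)_+\le p_0^{\tau-1}+\frac{\tau-1}{\ln K}.
\]

\paragraph{Part (b).}
Part (a) bounds the limit superior. For the limit inferior, fix $p\in(0,\alpha)$, with $p\ge1/3$ if $\tau\ge3$. Let $D=\lceil\sqrt{\ln K}\rceil$ and $q=\lceil K^{1/D}\rceil$. Represent each key $a$ by the $D$ base-$q$ digits of $a-1$, most significant first.

Declare each position \emph{kept} with probability $p$, independently. Also give each nonempty digit string an independent uniform tag in $[D]$. The \emph{code} of a key has $D$ symbols. At a kept position $j$ the symbol is the $j$th digit, and at any other position $j$ it is the tag of the first $j$ digits.

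If $\kappa$ positions are kept, the number of possible codes is at most
\[
q^\kappa D^D\le K^{\kappa/D}(2D)^D=K^{\kappa/D+o(1)}.
\]
By the law of large numbers, this is at most $K^\alpha$ with probability $1-o(1)$. In that event, let $\ell(a)$ be the lexicographic rank of the code of $a$ among all possible codes. Otherwise let $\ell$ be constant.

Fix $S$ with $|S|\le\tau$. Call a digit prefix \emph{branching} if it is followed by $k\ge2$ distinct digits among the keys of $S$. The numbers $k-1$ sum to $|S|-1$ over the branching prefixes. Keys with a common prefix have the same code symbols along it. The codes therefore increase strictly on $S$ provided that, at every branching prefix, the $k$ next symbols increase strictly.

At a kept position this is certain. At any other position it has probability $c_k=\binom Dk D^{-k}$, which tends to $1/k!$. Given the kept positions, these events are independent for distinct prefixes, since they involve different tags. Distinct positions are kept independently. For prefixes at the same position we use, repeatedly,
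\[
p+(1-p)cc'\ge\big(p+(1-p)c\big)\big(p+(1-p)c'\big),\qquad c,c'\in[0,1].
\]
This holds because the difference is $p(1-p)(1-c)(1-c')$. Consequently, uniformly in $S$, the first player wins with probability at least
\[
\prod_{\text{branching prefixes}}\Big(p+\frac{1-p}{k!}\Big)-o(1).
\]

Each factor is at least $((1+p)/2)^{k-1}$. For $k=2$ there is equality, and this is the only case when $\tau=2$. For $k=3$ the difference is $(3p-1)(1-p)/12\ge0$. For $k\ge4$ it suffices that $((1+p)/2)^3\le p$ on $[1/3,1]$, which holds at both endpoints and hence throughout by convexity. The product is therefore at least $((1+p)/2)^{\tau-1}$. Letting $p\uparrow\alpha$ completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:upper} -- Risk of Algorithm~\ref{alg}}\label{app:upper}

Write $y(k)=\theta x(k)$. This is a trajectory of $f_\theta(y)=\theta f(y/\theta)$, which also satisfies Assumption~\ref{ass:f}. It starts in $A$ and first enters $r_0B$ at some time $j\in[\tau]$. Call the trajectory \emph{ordered} if the heights of $y(0),\dots,y(j-1)$ decrease strictly.

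\paragraph{Radial heights.}
Every trajectory is ordered, since $\|f_\theta(y)\|\le L\|y\|$.

\paragraph{Learned heights.}
Put $\eta=4/m$. Two points $y,y'$ in the same cell of shell $i$ satisfy
\[
\|y-y'\|\le2^{1-i}/m\le\eta\|y\|.
\]
Consider a directed walk $c_0\to c_1\to\cdots$. For each edge choose $z_k\in c_k$ with $f_\theta(z_k)\in c_{k+1}$, and choose any point in the last cell. Then
\[
\|z_{k+1}-f_\theta(z_k)\|\le\eta\|f_\theta(z_k)\|\le\eta\|z_k\|,
\]
so $\|z_k\|\le(1+\eta)^k\|z_0\|$. The map $f_\theta$ is $1$-Lipschitz, $f_\theta^\tau\equiv0$, and $\tau\eta<1/2$. If the walk has at least $\tau$ edges, it follows that
\[
\|z_\tau\|=\|z_\tau-f_\theta^\tau(z_0)\|\le\sum_{k<\tau}\eta\|z_k\|
\le\big((1+\eta)^\tau-1\big)\|z_0\|\le\frac{8\tau}m\|z_0\|.
\]
Apply this to successive blocks of $\tau$ edges. A walk with $K$ edges would give $\|z_K\|\le(8\tau/m)^{K/\tau}\le2^{-s}$, contradicting $z_K\in A$. So the graph is acyclic, the heights lie in $[K]$, and they decrease strictly along edges.

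A test trajectory is thus ordered unless one of its steps within $A$ is not an edge. Fix $\theta$ and a time $k<\tau$. Let $\pi_{cc'}$ be the probability that $y(k)\in c$ and $y(k+1)\in c'$. There are at most $sm^n$ cells, so step $k$ is a missing edge with probability at most
\[
\sum_{c,c'}\pi_{cc'}(1-\pi_{cc'})^N\le s^2m^{2n}/N.
\]
Hence the trajectory is ordered except with probability at most $\tau s^2m^{2n}/N$.

\paragraph{The output is a candidate.}
The function $W$ is continuous and takes values in $[0,T]$, so $V\le0$ on $X_I$. If $\|x\|\ge r$, then $\|\theta x\|>r_0+\omega$. This gives $W(\theta x)\ge1$ and $V(x)\ge1-T>-\delta$. If $\|x\|>2$, then $V(x)>0$. This proves~\eqref{eq:static} and $\delta>-\inf_{X_I}V$.

\paragraph{The decrease condition.}
In both constructions, all cell boundaries lie in a fixed finite union $\Pi$ of hyperplanes $\{y_l=b\}$ with $b\ne0$. For learned heights this uses that $m$ is odd. We have $W=g$ at distance greater than $\omega$ from $\Pi$.

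For $\omega\le|b|/2$, the inequality $|\theta x_l-b|\le\omega$ forces $|x_l|\ge|b|/2$. It therefore confines $\theta$ to an interval of length at most $4\omega/|b|$. So $W=g$ at all of $y(0),\dots,y(\tau)$ except with probability $O(\omega)$, uniformly over instances.

Suppose the test trajectory is ordered. Its heights form a set of size at most $\tau$ that is independent of $\ell$. With probability at least $v(K,T)$ we then have
\[
g(y(0))>\dots>g(y(j-1))>g(y(j))=0.
\]
If also $W=g$ along the trajectory, then $V(x(k))=g(y(k))-T$. Hence $k_G=j\le T$, and $V$ drops by at least $1$ at each of the first $j$ steps. Since $\Delta/T\le1-1/(2T)<1$, condition~\eqref{eq:decrease} holds.

The expected risk is therefore at most
\[
1-v(K,T)+\Pr\{\text{not ordered}\}+O(\omega).
\]
Since $\Risk$ is an infimum over algorithms, letting $\omega\to0$ proves both parts. \qed

\end{document}
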